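\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cP}{{\cal P}}
\newcommand{\cM}{{\cal M}}

\begin{document}

\title{The resolution limit of all link-counting quality functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fortunato and Barth\'elemy showed that modularity optimization can merge
well-defined modules. We prove that a resolution limit is shared by every
quality function which, among partitions with the same community sizes and
degrees, prefers the one with more internal links. This holds even if the
function is tuned to the network and is given the true sizes. We also find
the best possible limit. Let each node send at most a fraction $\mu$ of its
links outside its module, let the modules have expansion at least $\eta$, and
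let their sizes vary by a factor $R=2^J$. Recovery can be guaranteed if
$\mu/\eta$ is below $[1-1/(2R)]/\log_2(2R)$, and not if it is above. For
networks with $L$ links the threshold is asymptotically $1/\log_2L$, and it
is $1/\log_2\log_2L$ if any two modules share at most one link. Explicit
penalties attain these values, whereas modularity with its best resolution
parameter reaches only $1/(R+1)$. This proves a conjecture of Lancichinetti
and Fortunato for the whole class. Outside the class, a normalized cut with a
reward per community has threshold $1/2$ for every $R$.
\end{abstract}

\keywords{Networks, community structure, modularity, resolution limit}
\maketitle

\section{Introduction}

Many methods of community detection give a score to each partition of a
network and search for the partition with the best score
(see~\cite{review} for a survey). The most widely used score is the
modularity of Newman and Girvan~\cite{NG}. Fortunato and
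Barth\'elemy~\cite{FB} discovered that it has a resolution limit. In a
network with $L$ links, two modules of total degrees $d_1$ and $d_2$ cannot
both be communities of the optimal partition if they share more than
$d_1d_2/(2L)$ links. When the modules have fewer than about $\sqrt{L/2}$
internal links, one bridge is enough. Louf, McDiarmid and
Skerman~\cite{LMS} later found an exact criterion for a connected component
to be split, which compares its share of the links with an expansion constant.

The usual response has been to change the score. One can introduce a
resolution parameter~\cite{RB,AFG}, drop the null model~\cite{RN,CPM},
measure statistical significance~\cite{surprise,Zmod}, or constrain the sizes
of the communities~\cite{Silva}. The limits of such methods have been studied
one formula at a time, for instance for Potts models and multiresolution
modularity~\cite{Kumpula,KB,XH,Lu} and for the map equation~\cite{KR}. Traag,
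Van Dooren and Nesterov~\cite{CPM} proved that their constant Potts model is
free of the limit in the sense that optimal partitions remain optimal on
unions of their communities. This does not say that the true modules are found.

The work closest to ours is that of Lancichinetti and Fortunato~\cite{LF}.
They observed that a resolution high enough to separate small cliques may
break up a large random subgraph, and they estimated when this happens for
multiresolution modularity. They conjectured that simultaneous merging and
splitting is unavoidable for methods based on global optimization. The
analyses above leave open whether some better formula exists, and how good it
could be.

Here we answer both questions for all scores that see the links of a
partition through the number of internal ones. We construct a single network
on which all of these scores fail, and we give an explicit score that succeeds
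on every network up to the same threshold. The scale $\sqrt L$ of ordinary
modularity is not changed. What we add is that the limit of Ref.~\cite{FB}
persists whatever penalty replaces the null model, together with its exact
optimal value. The opposition of merging and splitting is the idea of
Ref.~\cite{LF}. The new step is to chain merges over many scales and close
the chain with one split. The community sizes are then unchanged, and the
penalty cancels.

Section~\ref{sec2} defines the modules and the quality functions.
Section~\ref{sec3} constructs the most tolerant functions, and
Section~\ref{sec4} proves that none does better. In Section~\ref{sec5} we
return to modularity, and examine how far the class of functions can be
enlarged. Section~\ref{sec6} concludes.

\section{Quality functions}
\label{sec2}

Networks are simple undirected graphs without isolated nodes. For a set $U$ of
nodes, $l_U$ is the number of links inside $U$, and $d_U$ is its total degree,
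which we call its size. The number of links between disjoint sets is
$e(U,U')$. We use the word \textit{module} for the groups that one wants to
find, and \textit{community} for the groups of an arbitrary partition $\cP$. A
module is \textit{identified} by $\cP$ if it is one of its communities.

Let $0<\mu<1$ and $\eta>0$. A partition $\cM$ into modules is a
\textit{$(\mu,\eta)$-structure} if every node has at most a fraction $\mu$ of
its links outside its module, and if
\begin{equation}
e(U,S\setminus U)\ \geq\ \eta\,\frac{d_U\,d_{S\setminus U}}{d_S}
\label{cohesion}
\end{equation}
for every module $S$ and every $U\subset S$. The number $\mu$ is the mixing
parameter of the standard benchmarks~\cite{LFR}. Condition~(\ref{cohesion}) is
the expansion by products used in Ref.~\cite{LMS}, with degrees counted in the
whole network. If a node of a large module does send a fraction $\mu$ of its
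links outside, then taking $U$ to be this node shows that $\eta$ cannot
appreciably exceed $1-\mu$. Our negative results hold whenever $\mu+\eta<1$,
so they include modules that are almost as cohesive as possible. The structure
has \textit{range} $R$ if all module sizes lie in an interval $[d_0,Rd_0]$.

Write $\ell(\cP)=\sum_{A\in\cP}l_A$. Two partitions have the same
\textit{profile} if a degree-preserving permutation of the nodes maps one to
the other. A quality function $F$ is \textit{link-counting} if
\begin{equation}
\cP,\cP'\ \text{have the same profile and}\ \ell(\cP')>\ell(\cP)
\quad\Longrightarrow\quad F(\cP')>F(\cP).
\end{equation}
Nothing else is assumed. The function need not be a sum over communities, it
may depend in any way on the network and on $\cM$, and its maximization may be
restricted to any set of profiles. The class contains the multiresolution
modularity
\begin{equation}
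Q_\gamma=\sum_{A\in\cP}\Big[\frac{l_A}{L}-\gamma\Big(\frac{d_A}{2L}\Big)^2\Big]
\end{equation}
and its analogues for all null models based on degrees~\cite{RB}. It also
contains the scores of Refs.~\cite{AFG,RN,CPM,surprise,Zmod,Silva}, the
likelihood of the planted partition model with fixed $p_{\rm in}>p_{\rm out}$,
and the minimum cut with prescribed sizes. Every maximizer of a link-counting
function is \textit{extremal}, meaning that no partition with the same profile
has more internal links.

The simplest members of the class are
\begin{equation}
F_p(\cP)=\sum_{A\in\cP}\big[\,2l_A-d_A\,p(d_A)\,\big],
\end{equation}
where $p$ is a penalty per unit of size. For $p(a)=\gamma a/(2L)$ one has
$F_p=2LQ_\gamma$. These functions suggest where the limit comes from. To keep
apart two modules of size $d$ that share $\mu d$ links, $p$ must rise by $\mu$
between $d$ and $2d$. To keep a large module from falling into pieces, the
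total rise must stay below about $\eta$. There is thus room for about
$\eta/\mu$ doublings of the size. We shall prove that the exact threshold for
$\mu/\eta$, when $R$ is a power of two, is
\begin{equation}
\tau(R)=\frac{1-1/(2R)}{\log_2(2R)} .
\label{tau}
\end{equation}

\section{The most tolerant quality function}
\label{sec3}

Let us compare a $(\mu,\eta)$-structure $\cM$ with an arbitrary partition
$\cP$. A \textit{piece} is a nonempty intersection of a community $A$ with a
module $S$. To each piece we attach the numbers
\begin{equation}
y=d_{A\cap S},\qquad a=d_A,\qquad d=d_S,\qquad x=e(A\cap S,A\setminus S).
\end{equation}
The partitions coincide exactly when $y=a=d$ for all pieces. A link counted by
$x$ joins two different modules, so the mixing condition applies at both of
its ends:
\begin{equation}
x\leq\mu\min(y,a-y).
\label{xbound}
\end{equation}
The difference $2\ell(\cP)-2\ell(\cM)$ is the sum over pieces of
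$x-e(A\cap S,S\setminus A)$. The total penalties of $\cP$ and $\cM$ are the
sums over pieces of $y\,p(a)$ and of $y\,p(d)$. Hence Eq.~(\ref{cohesion})
gives
\begin{equation}
F_p(\cP)-F_p(\cM)\ \leq\ \sum_{\rm pieces}
\Big\{x-y\Big[\eta\Big(1-\frac yd\Big)+p(a)-p(d)\Big]\Big\}.
\label{master}
\end{equation}

Suppose first that $\cM$ has range $R$ and that $\mu<\eta\,\tau(R)$. We take
\begin{equation}
p(a)=\beta\log_2\max(a,d_0),\qquad \mu<\beta<\eta\,\tau(R).
\label{entropic}
\end{equation}
Apart from the cutoff $d_0$, this rewards the entropy of the community sizes.
That entropy has served before as a balancing term~\cite{Liu}, and logarithmic
losses of a similar origin occur in the analysis of recursive
cutting~\cite{KVV}. Set $y^*=\max(y,d_0/2)$. We claim that
\begin{align}
x&\leq y\,[\,p(a)-\beta\log_2y^*\,] &&\text{(strictly if $a>y$),}
\label{merge}\\
p(d)-\beta\log_2y^*&\leq\eta\,(1-y/d) &&\text{(strictly if $y<d$).}
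\label{split}
\end{align}
If $y\leq d_0/2$, the bracket in Eq.~(\ref{merge}) is at least $\beta$.
Otherwise it is at least $\beta\log_2(a/y)$. Since $\log_2(1+s)\geq\min(1,s)$
for $s\geq0$, the right-hand side is in both cases at least
$\beta\min(y,a-y)$. Equation~(\ref{merge}) now follows from
Eq.~(\ref{xbound}) and $\beta>\mu$.

For Eq.~(\ref{split}), let $t=d/y^*$. Then $1\leq t\leq2R$, with $t>1$ if
$y<d$, and the left-hand side is $\beta\log_2t$. The expression
$\eta(1-1/t)-\beta\log_2t$ is concave in $\log_2t$, vanishes at $t=1$ and is
positive at $t=2R$. It is therefore positive for $1<t\leq2R$. As
$1-1/t\leq1-y/d$, the claim is proved. Together, Eqs.~(\ref{merge}) and
(\ref{split}) show that each term of Eq.~(\ref{master}) is negative, except
that it is zero when $y=a=d$. So $\cM$ is the unique maximizer of $F_p$.

Suppose next that any two modules share at most one link, as in the ring of
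cliques of Ref.~\cite{FB}. A merge is then profitable only if it involves many
modules, and a much slower penalty suffices. Define
\begin{equation}
p(a)=\mu\,\psi(\mu a),\qquad
\psi(z)=\begin{cases}h(0)+z-1,&0\leq z\leq1,\\ h(\log_2z),&z\geq1,\end{cases}
\qquad h(t)=\log_2(t+2)-\frac{30}{t+3}.
\label{loglog}
\end{equation}
We need three properties of these functions.
\begin{enumerate}
\item The function $h$ is increasing and concave on $t\geq0$, and for $t\geq1$
\begin{equation}
h(t)-h(t/2)=1-\log_2\frac{t+4}{t+2}+\frac{30t}{(t+3)(t+6)}>1 .
\label{doubling}
\end{equation}
Indeed the logarithm is less than $3/(t+2)$, and $10t(t+2)>(t+3)(t+6)$.
\item The function $g(z)=z\psi(z)$ is strictly convex on $z\geq0$. This is
clear on $[0,1]$, and at $z=1$ the slope of $\psi$ jumps up from $1$ to
$h'(0)/\ln2\approx5.85$. For $z>1$ we have $g'=h+h'/\ln2$, which increases
because $|h''|\leq\frac23h'$ and $\frac23<\ln2$.
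\item We have $0\leq z\psi'(z)\leq6$, and
$\psi(2L)-\psi(0)\leq\Lambda$, where $\Lambda=\log_2\log_2(8L)+10$.
\end{enumerate}

Consider a community with at least two pieces, labelled by $i$, and set
$z_i=\mu y_i\geq x_i$ and $X=\sum_ix_i$. We claim that
\begin{equation}
X<\sum_iy_i\,[\,p(a)-p(y_i)\,]=g\Big(\sum_iz_i\Big)-\sum_ig(z_i).
\label{merge2}
\end{equation}
For $X=0$ this follows from strict convexity and $g(0)=0$. Otherwise $X\geq2$.
By convexity the right-hand side is nondecreasing in each $z_i$, so we may
replace $z_i$ by $x_i$ and discard the pieces with $x_i=0$. The links between
the pieces form a simple graph with degrees $x_i$, which has $X$ ordered pairs
$(i,j)$ of neighbours. The sum of $x_ix_j$ over these pairs is at most $X^2$.
By concavity of the logarithm,
\begin{equation}
\frac2X\sum_ix_i\log_2x_i=\frac1X\sum_{(i,j)}\log_2(x_ix_j)\leq\log_2X .
\end{equation}
Since $h$ is increasing and concave, Eq.~(\ref{doubling}) gives
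\begin{equation}
g(X)-\sum_ig(x_i)=X\Big[h(\log_2X)-\sum_i\frac{x_i}{X}h(\log_2x_i)\Big]
\geq X\big[h(\log_2X)-h(\tfrac12\log_2X)\big]>X,
\end{equation}
which proves Eq.~(\ref{merge2}). For a community with one piece both sides of
Eq.~(\ref{merge2}) vanish.

It remains to control the splitting of modules. Assume $\mu(\Lambda+6)<\eta$
and let $y<d$. If $y/d\leq6/(\Lambda+6)$, the third property gives
$p(d)-p(y)\leq\mu\Lambda\leq\mu(\Lambda+6)(1-y/d)$. If $y/d>6/(\Lambda+6)$, it
gives $p(d)-p(y)\leq6\mu\ln(d/y)\leq6\mu(d-y)/y\leq\mu(\Lambda+6)(1-y/d)$. In
both cases $p(d)-p(y)<\eta(1-y/d)$. Together with Eq.~(\ref{merge2}), this
makes the sum in Eq.~(\ref{master}) negative unless $\cP=\cM$. We have
obtained the following result.

\begin{theorem}
\label{thm1}
Let $\cM$ be a $(\mu,\eta)$-structure in a network with at most $L$ links.
(i) If $\cM$ has range $R$ and $\mu<\eta\,\tau(R)$, it is the unique maximizer
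of $F_p$ for the penalty~(\ref{entropic}).
(ii) If any two modules share at most one link and
$\mu\,[\log_2\log_2(8L)+16]<\eta$, it is the unique maximizer of $F_p$ for the
penalty~(\ref{loglog}).
\end{theorem}

\section{The resolution limit}
\label{sec4}

We now build networks in which $\cM$ is not extremal. They are regular, so the
profile of a partition is just the list of the numbers of nodes in its
communities.

\textit{The modules.} Let $k$ be the degree and $\hat n$ the number of nodes of
the largest module. Let $c$ be the power of two with $k^2\leq c<2k^2$, and set
\begin{equation}
b=\lfloor\mu k\rfloor-1,\qquad \Delta=\sqrt{2k\ln(4\hat n)},\qquad
u=\lceil\eta k+\Delta\rceil,\qquad \delta=\frac{2\Delta+3}{k}.
\end{equation}
We assume that
\begin{equation}
\mu k\geq2,\qquad (1-\mu-\eta)k\geq\Delta+2,
\label{feasible}
\end{equation}
so that $b\geq1$ and $u\leq k-b-2$.

A module has $n=qc\leq\hat n$ nodes, with $q$ a power of two. It is a random
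Cayley graph, as in Alon and Roichman~\cite{AR}. Its nodes are the elements of
the group $G=\mathbb{F}_2^{\log_2n}$. We fix a subgroup $C$ of order $c$ and
call its $q$ cosets \textit{cells}. Draw $u$ elements $s$ of $G$ independently
and uniformly. For a nontrivial character $\chi$, the sum $\sum_s\chi(s)$
consists of $u$ independent fair signs. By Hoeffding's inequality, its modulus
exceeds $\Delta$ with probability at most
$2e^{-\Delta^2/(2u)}\leq1/(2\hat n)$. There are fewer than $\hat n$ such
characters. The probability of drawing zero or a repeated element is at most
$u(u+1)/(2n)<1/2$. Hence there is a set $\Sigma$ of $u$ nonzero elements with
\begin{equation}
\Big|\sum_{s\in\Sigma}\chi(s)\Big|\leq\Delta\qquad\text{for all nontrivial }\chi .
\label{bias}
\end{equation}
We add nonzero elements of $C$ to $\Sigma$ until we have $k-b-2$ distinct
generators, and link each node $v$ to $v+s$ for every generator $s$. All
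modules with $n$ nodes are copies of this graph.

The characters are the eigenvectors of its Laplacian, and a nontrivial one has
eigenvalue $\sum_s[1-\chi(s)]\geq u-\Delta\geq\eta k$. Evaluating the Laplacian
form on the indicator of $U$ gives
$e(U,G\setminus U)\geq\eta k|U|(n-|U|)/n$. This is Eq.~(\ref{cohesion}) once
all degrees have been raised to $k$. Moreover, the indicator of $C$ is the
average of the $q$ characters that are trivial on $C$. So Eq.~(\ref{bias})
gives $|\Sigma\cap C|\geq u/q-\Delta$, and a node has at most
$\eta k(1-1/q)+2\Delta+1$ neighbours outside its cell.

Each node will next receive $b$ links to other modules, in ways described
below. The result is then made connected as follows. Take two copies of it,
and arrange all modules in a cycle, alternating between the copies. In each
module choose a Hamiltonian path made of pairs that are not yet linked. It
exists by Dirac's theorem, which states that a graph on $n\geq3$ nodes with
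all degrees at least $n/2$ has a Hamiltonian cycle. Add these paths, and link
the end of each to the start of the next. We call the resulting cycle the
\textit{thread}. The network is now simple, connected and $k$-regular. Every
node has at most $b+1\leq\mu k$ links outside its module, so the modules form
a $(\mu,\eta)$-structure $\cM$. Counting the thread, each node has at most
\begin{equation}
k\,[\,\eta(1-1/q)+\delta\,]
\label{cells}
\end{equation}
links to other cells of its own module.

\textit{Twin modules.} Let $R=2^J$. For $j=0,\dots,J$, the modules of
\textit{level} $j$ have $n_j=2^{j+1}c$ nodes, so that $\cM$ has range $R$ and
$\hat n=2Rc$. Put $Z=2\hat n$. Every level has $M$ nodes in all, where $M$ is
a multiple of $2Z$. The modules of a level come in pairs of \textit{twins}.
Node $v$ of a module is linked to the nodes $v+s$ of its twin, with $s$ in a
fixed set of $b$ elements of $C$. A cell and the corresponding cell of the
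twin form an \textit{atom}. An atom has $n_0$ nodes and contains all their
twin links.

Let $\cP$ be any extremal partition. Call a level \textit{resolved} if its
identified modules contain at least $Z$ nodes, and suppose that the resolved
levels are $j_1<\dots<j_w$, with $w\geq1$. We modify $\cP$ in two steps,
neither of which changes its profile.

In the first step we choose, on each resolved level, identified modules with
exactly $Z$ nodes in total. Their number is even, and so is the number of
those whose twin was not chosen. We treat the latter two at a time. Let $S$
and $T$ be two of them, with twins $S'$ and $T'$. We let each node of $T$
trade places in the partition with the corresponding node of $S'$, after which
$S$ and $S'$ are both communities. The number of internal Cayley links is
unchanged, because $T$ and $S'$ are copies of the same graph. No twin link is
lost, because those of $S$ and $T$ were all cut and the others are not
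affected. At most $Z$ nodes move on each level, so at most $2Z$ thread links
per level are lost. Level $j_r$ now contains a set $V_r$ of $Z$ nodes, made of
complete pairs of twins, all of whose modules are communities.

In the second step we regroup $V_r$, for $r<w$, into communities of
$n_{j_{r+1}}$ nodes that are unions of pairs of twins. We regroup $V_w$ into
communities of $n_{j_1}$ nodes that are unions of atoms. Before and after, the
sets $V_1,\dots,V_w$ together contain $Z/n_{j_r}$ communities of $n_{j_r}$
nodes for each $r$, so the profile is the same. In each $V_r$ the $bZ/2$ twin
links become internal. Links are lost only in $V_w$, and only between
different cells of one module.

By Eq.~(\ref{cells}) with $q\leq2R$, the two steps increase $\ell$ by at least
\begin{equation}
\frac Z2\Big\{wb-4w-k\Big[\eta\Big(1-\frac1{2R}\Big)+\delta\Big]\Big\}.
\label{gain}
\end{equation}
This cannot be positive, since $\cP$ is extremal. Using $b\geq\mu k-2$, we find
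\begin{equation}
w\Big(\mu-\frac6k\Big)\leq\eta\Big(1-\frac1{2R}\Big)+\delta .
\label{levels}
\end{equation}
Now fix $\mu$, $\eta$ and $R$, with $\mu+\eta<1$, and let $k$ grow. Then
$\Delta=O(\sqrt{k\ln k})$, so Eq.~(\ref{feasible}) holds and $\delta\to0$. As
$w$ takes finitely many values, for large $k$ we must have
$w\mu\leq\eta[1-1/(2R)]$. The identified modules contain at most a fraction
$w/(J+1)+Z/M$ of the nodes, and $M$ can be as large as we like. This proves
our main result.

\begin{theorem}
\label{thm2}
Let $\mu+\eta<1$, let $R$ be a power of two, and let $\epsilon>0$. There is a
connected regular network with a $(\mu,\eta)$-structure of range $R$ such
that, for every maximizer of every link-counting quality function, the
identified modules contain at most a fraction
\begin{equation}
\frac{\eta\,\tau(R)}{\mu}+\epsilon
\end{equation}
of the nodes. In particular, for $\mu>\eta\,\tau(R)$ there is a structure that
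maximizes no link-counting function.
\end{theorem}

The threshold is the one attained in Theorem~\ref{thm1}(i). For fixed $\mu$,
however small, and large $R$, every such function misses the modules of almost
all nodes.

\textit{Single bridges.} We can also arrange that two modules never share more
than one link. Let $n_0=c$, let $r_j$ be the smallest power of two larger than
$bn_j$, and let $n_{j+1}=r_jn_j$. We use the levels $j=0,\dots,J$, with modules
of $n_j$ nodes, and give each level $Z=n_{J+1}$ nodes in each of the two
copies. The modules of level $j$ are grouped in \textit{bunches} of $r_j$
modules. On each bunch we choose a simple regular graph of degree $bn_j$,
which exists because $r_j$ is even and larger than $bn_j$. Each of its edges
becomes one link between two modules, with $b$ link ends at every node. The
thread only joins modules of different copies, so it creates no second bridge.

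In one copy, replace the modules of each level $j<J$ by their bunches, which
have $n_{j+1}$ nodes. Replace the modules of level $J$ by their cells, which
have $n_0$ nodes. The profile of $\cM$ is preserved. We gain $JbZ/2$ links,
and by Eq.~(\ref{cells}) we lose at most $k(\eta+\delta)Z/2$. So $\cM$ can be
extremal only if
\begin{equation}
J\Big(\mu-\frac2k\Big)\leq\eta+\delta .
\label{levels2}
\end{equation}

\textit{Dependence on the number of links.} Fix $0<\eta<1$. Let $\mu^*(L)$ be
the supremum of the values $\mu$ for which every $(\mu,\eta)$-structure, in
every network with at most $L$ links, maximizes some link-counting function.
Let $\mu_1^*(L)$ be the same quantity for structures in which any two modules
share at most one link. Theorem~\ref{thm1} bounds both from below, if in part
(i) we take $d_0=1$ and $R=2L$.

For the upper bounds, fix $\epsilon>0$. In the twin network take $k=J^2$ and
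$M=2Z$. It has $k(J+1)Z\leq8(J+1)J^62^J$ links. Let $J$ be the largest integer
for which this bound is at most $L$, so that $J\sim\log_2L$ and
$\delta=O(J^{-1/2})$. For $\mu=(1+\epsilon)\eta/\log_2L$ and large $L$,
Eq.~(\ref{feasible}) holds, while Eq.~(\ref{levels}) fails for $w=J+1$. Hence
$\cM$ is not extremal.

In the network with single bridges take $k=4^J$. From
$2kn_{j+1}\leq(2kn_j)^2$ we get $\log_2(2kn_j)\leq2^j(6J+2)$. Thus
$\delta=O(\sqrt{J2^{-J}})$, and the number of links $k(J+1)n_{J+1}$ is at most
$(J+1)\,2^{2^{J+1}(6J+2)}$. Let $J$ be the largest integer for which this
bound is at most $L$, so that $J\sim\log_2\log_2L$. For
$\mu=(1+\epsilon)\eta/\log_2\log_2L$ and large $L$, Eq.~(\ref{feasible}) holds
and Eq.~(\ref{levels2}) fails. The upper and lower bounds therefore agree.

\begin{theorem}
\label{thm3}
For fixed $0<\eta<1$ and $L\to\infty$,
\begin{equation}
\mu^*(L)\sim\frac{\eta}{\log_2L},\qquad
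\mu_1^*(L)\sim\frac{\eta}{\log_2\log_2L}.
\end{equation}
\end{theorem}

\section{Consequences}
\label{sec5}

Let us first see how far modularity is from the optimum. Here $p(a)=\lambda a$,
with $\lambda=\gamma/(2L)$. Suppose that
\begin{equation}
\frac{\mu}{d_0}<\lambda<\frac{\eta-\mu}{Rd_0},
\label{window}
\end{equation}
so that $\mu<\lambda d<\eta-\mu$ for all modules. With $m=\min(y,a-y)$, a term
of Eq.~(\ref{master}) is at most
\begin{equation}
m(\mu-\lambda y)-y(\eta-\lambda d)(1-y/d)\ \leq\ (m-y)\,\mu\,(1-y/d)\ \leq\ 0 .
\end{equation}
The first inequality is strict if $m>0$ or $y<d$, so $\cM$ is the unique
maximizer. For $\gamma=1$, the left half of Eq.~(\ref{window}) reads
$\mu d_0<d_0^2/(2L)$, which is the condition of Ref.~\cite{FB} for two modules
sharing $\mu d_0$ links. The window~(\ref{window}) is nonempty when
$\mu(R+1)<\eta$.

Conversely, let $R$ be a power of two. Take twin modules of only two kinds,
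with $q\geq2$ and $Rq$ cells, so that $d_0=kqc$. Merging two small twins
changes $F_p$ by at least $2d_0(b/k-\lambda d_0)$. Hence $\cM$ can be optimal
only if $\lambda d_0\geq b/k$. Replacing two large twins by their atoms then
changes $F_p$ by at least
\begin{equation}
2Rd_0\Big[\frac bk-\eta-\delta+\lambda d_0\Big(R-\frac2q\Big)\Big]
\geq2Rd_0\Big[\frac bk\Big(R+1-\frac2q\Big)-\eta-\delta\Big].
\end{equation}
If $\mu(R+1)>\eta$, this is positive when first $q$ and then $k$ is taken
large.

\begin{proposition}
\label{prop4}
If $\mu(R+1)<\eta$, every $(\mu,\eta)$-structure of range $R$ is the unique
maximizer of $Q_\gamma$ for the values of $\gamma$ given by
Eq.~(\ref{window}). If $\mu(R+1)>\eta$, $\mu+\eta<1$ and $R$ is a power of
two, some such structure maximizes $Q_\gamma$ for no $\gamma$.
\end{proposition}

For small $\mu$, modularity thus guarantees a range of about $\eta/\mu$, while
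the best link-counting function guarantees a range of order $2^{\eta/\mu}$.

Theorem~\ref{thm2} does not depend on asking for exact identification. Let
$\theta<\mu/4$, and count a module of $n$ nodes as identified if it differs
from some community in at most $\theta n$ nodes. Distinct modules then
correspond to distinct communities. By reassigning at most $\theta wZ$ nodes,
we turn $\cP$ into a partition $\cP_1$ in which the chosen modules are exactly
communities. Our two steps turn $\cP_1$ into $\pi\cP_1$ for some permutation
$\pi$ of the nodes. The partition $\pi\cP$ has the profile of $\cP$, and it
differs from $\pi\cP_1$ by reassigning at most $\theta wZ$ nodes. A reassigned
node costs at most $k$ links, so the gain~(\ref{gain}) drops by at most
$2k\theta wZ$. The bound of Theorem~\ref{thm2} therefore holds with
$\mu-4\theta$ in the denominator.

Nor does it help to give links a value that varies by a bounded factor.
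Consider $F=\sum_Af(l_A,|A|)$ with $1\leq f(l+1,n)-f(l,n)\leq\kappa$. Apply the
second step to the partition $\cM$ of the twin network, using all levels, and
match each new community with a replaced module having the same number $n$ of
nodes. The module has at most $n(k-b)/2$ internal links. A merged pair of
twins has at least $n(k-1)/2$, and an atom has at least
$n[k-1-k(\eta+\delta)]/2$. So $F$ increases by at least
$Z[J(b-1)-\kappa k(\eta+\delta)]/2$. For large $k$, all these functions fail
once $\mu\log_2R>\kappa\eta$.

The limit does disappear if a link counts much more in a small community than
in a large one. Consider the normalized cut with a reward $\sigma$ per
community,
\begin{equation}
W_\sigma(\cP)=\sum_{A\in\cP}\Big[\sigma-\frac{d_A-2l_A}{d_A}\Big].
\end{equation}
This function is known. It is a limit of the adaptive scale modularity of van
Laarhoven and Marchiori~\cite{vLM}; see also Ref.~\cite{LaMS}. We show that it
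recovers $\cM$, whatever the range, if $2\mu<\sigma<\eta$.

For a piece $A\cap S$, let $x'$ be the number of its links that leave $S$, so
that $x\leq x'\leq\mu y$. Put $v=\sigma y-x'$ and $\xi=y/d$. The number of
links of the piece that leave $A$ is at least $\eta y(1-\xi)+x'-x$. Hence
$W_\sigma(\cP)$ is at most the sum over pieces of $[v+x-\eta y(1-\xi)]/a$,
while $W_\sigma(\cM)$ is the sum over pieces of $v/d$. Subtracting, we obtain
\begin{equation}
W_\sigma(\cP)-W_\sigma(\cM)\leq\sum_{\rm pieces}\frac1a
\Big\{(1-\xi)\,(v+x-\eta y)+\xi\Big[x-\frac vy(a-y)\Big]\Big\}.
\end{equation}
Here $v+x-\eta y\leq(\sigma-\eta)y<0$. Also $v/y\geq\sigma-\mu>\mu$, so by
Eq.~(\ref{xbound}) the square bracket is negative if $a>y$, and zero if $a=y$.
Each term is thus negative unless $y=a=d$.

\begin{proposition}
\label{prop5}
If $2\mu<\sigma<\eta$, every $(\mu,\eta)$-structure is the unique maximizer of
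$W_\sigma$.
\end{proposition}

No method can improve the constant $1/2$. Take four cliques of $n\geq2$ nodes
in a ring, and join corresponding nodes of neighbouring cliques. Two
neighbouring cliques form a graph with Laplacian gap $2$, and all degrees in
the network are $n+1$. Both ways of pairing neighbouring cliques are therefore
structures with $\mu=\eta/2=1/(n+1)$. Table~\ref{tab1} compares the three
thresholds.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
quality function & threshold & $R=1$ & $R=2$ & $R=32$ & $R=1024$\\
\hline\hline
modularity, best $\gamma$ & $1/(R+1)$ & 0.500 & 0.333 & 0.030 & 0.001\\
best link-counting function & $\tau(R)$ & 0.500 & 0.375 & 0.164 & 0.091\\
$W_\sigma$, best $\sigma$ & $1/2$ & 0.500 & 0.500 & 0.500 & 0.500\\
\hline
\end{tabular}
\caption{\label{tab1} Values of $\mu/\eta$ below which all
$(\mu,\eta)$-structures of range $R$ are recovered.}
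\end{center}
\end{table}

\section{Conclusions}
\label{sec6}

The resolution limit found by Fortunato and Barth\'elemy belongs to all
link-counting quality functions. A penalty can be shaped so as to resolve
about $\eta/\mu$ doublings of the module size, and no penalty resolves more.
The best ones tolerate a mixing of $\eta/\log_2L$ in general, and of
$\eta/\log_2\log_2L$ when modules are joined by single bridges.
Reference~\cite{FB} suggested using quality functions only to compare
partitions with equally many modules. For link-counting functions this is not
enough, since the failure persists when all the true sizes are prescribed.

In the setting of $(\mu,\eta)$-structures, the conjecture of Lancichinetti and
Fortunato is therefore true for link-counting functions, with an exact
threshold. By Proposition~\ref{prop5} it does not extend to all global
optimization.

Our statements concern exact maximizers and the worst case over networks. They
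provide no efficient algorithm, and typical networks may be easier. The map
equation and general block models are not link-counting, and we make no claim
about them. When $R$ is not a power of two, we have shown only that the
threshold lies between $\tau(R)$ and $\tau(2^{\lfloor\log_2R\rfloor})$.

\end{document}
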